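# Covering $\mathbb R^d$ by Weighted Halfspaces: The Approximation Threshold for Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Har-Peled and Lee gave $(d+1)$-approximation algorithms, running in $O(n\log n)$ time, for two problems in fixed dimension $d$. The first asks for a minimum weight set of halfspaces covering $\mathbb R^d$. The second asks for a minimum weight set of points whose convex hull contains a target.

We determine how far this ratio can be lowered in linear time. For every fixed $d\ge2$, the threshold is $\lfloor d/2\rfloor+1$ for the first problem and $(d+1)/2$ for the second. A Las Vegas algorithm attains any fixed ratio above the threshold in $O(n)$ expected time. Any fixed ratio below it requires $\Omega(n\log n)$ time in the algebraic computation tree model.

The same thresholds hold for streams of $O(\log n)$-bit integers, where the jump is exponential. Above the threshold, polylogarithmic space and passes suffice. Below it, their product must be $\Omega(n)$. None of the lower bounds relies on a conjecture.

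Finally, we match the $\Omega(n\log n)$ bound in the plane for every fixed ratio between $1$ and the threshold, and we extend the linear time algorithm to compact convex constraints, given constant time primitives.

## 1 Introduction

By Helly's theorem, an infeasible system of linear inequalities in $d$ variables has an infeasible subsystem of size at most $d+1$. In fixed dimension, linear programming finds one in linear time [Meg84]. When the inequalities have costs, it is natural to ask for the cheapest such subsystem.

Har-Peled and Lee [HL08] studied two forms of this question. In the **cover problem**, the input is a set of $n$ weighted closed halfspaces, and the goal is a minimum weight subset whose union is $\mathbb R^d$. In the **simplex problem**, the input is a set of $n$ weighted points and a target, and the goal is a minimum weight subset whose convex hull contains the target. In both problems a solution needs at most $d+1$ elements, and we allow it to have fewer.

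For both problems they obtained a $(d+1)$-approximation in $O(n\log n)$ time. In the plane they obtained a $(1+\varepsilon)$-approximation in $O((n/\varepsilon^2)\log^3n)$ time. They also reduced $r$SUM to the exact problems, and to approximating the simplex problem within $1+1/(d-1)$. This leaves a gap of order $d$, and we know of no earlier near linear time algorithm with a ratio below $d+1$ for $d\ge3$. Later work on sparse regression [HIM18] relaxes the distance to the target instead of the weight.

The 3SUM hypothesis has since been refuted [AV26], as has the $r$SUM hypothesis for odd $r$ [CIMY26]. This is a further reason to look for unconditional bounds.

**Our results.** Fix $d\ge 2$, and let
$$\rho=\lfloor d/2\rfloor+1\ \text{ for the cover problem},\qquad \rho=(d+1)/2\ \text{ for the simplex problem}.$$

**Halving the ratio.** In Sections 2 and 3, we give a Las Vegas $(1+\varepsilon)\rho$-approximation with expected running time $O(n\log(1/\varepsilon)+\varepsilon^{-O(1)})$. For small fixed $\varepsilon$, this improves both the ratio and the running time of [HL08, Lemmas 4.2 and 5.1]. On a stream of $O(\log n)$-bit integers, and for fixed $\varepsilon$, the algorithm can be run with $O(\log n)$ expected passes and $O(\log^3n)$ bits.

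The main step shows that $O(1/\varepsilon)$ points certify the optimum up to a factor $(1+\varepsilon)\rho$, and that this certificate can be checked one constraint at a time. It rests on the fact that halfspaces have a fractional Helly number of about $d/2$, which follows from work of Pinchasi [Pin15]. We combine the certificates with Clarkson's reweighting method [Cla95], in the form used for streaming linear programming by Assadi, Karpov and Zhang [AKZ19].

**Matching lower bounds.** In Section 4, we show that every fixed ratio below $\rho$ requires $\Omega(n\log n)$ time for Las Vegas algebraic computation trees. For randomized streaming algorithms, it requires the product of space and passes to be $\Omega(n)$. For the cover problem in odd dimensions, the term $n\log(1/\varepsilon)$ in our running time is also necessary in the tree model, for small $\varepsilon\ge 1/n$.

**The plane.** In Section 5, we solve the planar simplex problem exactly in $O(n\log n)$ time, and $(1+\varepsilon)$-approximate the planar cover problem in $O((n/\varepsilon)\log n)$ time. Thus, for $d=2$ in the tree model, a fixed ratio in $(1,\rho)$ costs $\Theta(n\log n)$ time, and a fixed ratio above $\rho$ costs linear time.

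**Convex constraints.** In Section 6, we consider finding a cheapest subfamily of compact convex sets with empty intersection. Given constant time primitives, every fixed ratio above $\lfloor d/2\rfloor+1$ is again attainable in linear expected time.

Our time lower bound does not cover algorithms that use hashing or the floor function. For $d\ge3$, it also leaves open the best ratio attainable in $O(n\operatorname{polylog}n)$ time.

## 2 Certificates of constant size

### 2.1 Preliminaries

Hidden constants depend on $d$. Weights are nonnegative, and $w(S)$ denotes the total weight of a set $S$. Our algorithms apply only arithmetic operations and comparisons to the input, and they may draw random integers.

A **constraint** is a weighted open halfspace of $\mathbb R^d$. A **conflict** is a finite set of constraints with empty intersection. Every conflict has at least two members, and by Helly's theorem it contains a conflict with at most $d+1$ members. Let $\mathrm{opt}(F)$ be the minimum weight of a conflict in $F$, or $\infty$ if there is none.

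Both problems ask for a cheapest conflict.

- For the cover problem, replace each halfspace by its complement.
- For the simplex problem, move the target to the origin. An input point at the origin is a solution by itself, and can be set aside. Replace every other point $v$ by $\{z:\langle v,z\rangle>0\}$. By the separation theorem, a set of points has the origin in its convex hull exactly when its constraints form a conflict.

Let $t=\lfloor d/2\rfloor+1$ for the cover problem, and $t=\lceil d/2\rceil$ for the simplex problem. In both cases
$$t\le\rho\qquad\text{and}\qquad d+1\le2\rho.\tag{1}$$

### 2.2 Piercing halfspaces

The next lemma is essentially known: it combines Pinchasi's fractional Helly theorem [Pin15] with the method of Alon and Kleitman [AK92]. We give a direct proof that needs no general position assumption. Its counting step is in the spirit of Bárány *et al.* [BSSU89].

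**Lemma 2.1** *For every $D$ there is a constant $c_D$ with the following property. Let $V,X\subset\mathbb R^D$ be finite and nonempty. Suppose that for every $T\subseteq V$ with $|T|\le\lceil D/2\rceil$, some $x\in X$ satisfies $\langle v,x\rangle>0$ for all $v\in T$. Then there is a set $W\subseteq X$ of size at most $c_D$ such that every $v\in V$ satisfies $\langle v,x\rangle>0$ for some $x\in W$.*

*Proof:* Let $\beta=1/((D+1)2^{D+1})$. We claim that for every probability distribution $\mu$ on $V$, some $x\in X$ satisfies $\mu\{v:\langle v,x\rangle>0\}\ge\beta$. Suppose this fails for $\mu$.

The vectors of $V$ are nonzero, so there is a vector $e$ orthogonal to none of them. After possibly negating $e$, the set $V^+=\{v\in V:\langle v,e\rangle>0\}$ has measure at least $1/2$. Draw $v_0,\dots,v_D$ independently from $\mu$ conditioned on $V^+$.

For each nonempty $I\subseteq\{0,\dots,D\}$ with $|I|\le\lceil D/2\rceil$, choose $x_I\in X$ with $\langle v_i,x_I\rangle>0$ for all $i\in I$. Make this choice depend only on $(v_i)_{i\in I}$. For $j\notin I$, the event $\langle v_j,x_I\rangle>0$ then has probability less than $2\beta$. There are at most $(D+1)2^D$ pairs $(I,j)$, so in some outcome none of these events occurs. Fix such an outcome.

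The $D+1$ vectors are linearly dependent. As they all lie in $V^+$, a dependence has coefficients of both signs. Hence
$$\sum_{i\in I}a_iv_i=\sum_{j\in I'}a_jv_j$$
for some disjoint nonempty sets $I,I'$ and positive coefficients. We may assume $|I|\le|I'|$, so that $|I|\le\lfloor(D+1)/2\rfloor=\lceil D/2\rceil$. The inner product with $x_I$ is positive on the left and nonpositive on the right. This contradiction proves the claim.

By the minimax theorem, some probability distribution on $X$ gives measure at least $\beta$ to every halfspace $\{x:\langle v,x\rangle>0\}$ with $v\in V$. By the $\varepsilon$-net theorem [HW87], a subset of $X$ of size bounded in terms of $D$ and $\beta$ meets all halfspaces of measure at least $\beta$. Take this subset as $W$. ■

**Corollary 2.2** *There is a constant $c=c(d)$ such that the following holds for both problems. Let $R$ be a finite set of constraints and $X$ a finite nonempty set of points. If any $t$ or fewer members of $R$ have a common point in $X$, then some nonempty $W\subseteq X$ with $|W|\le c$ meets every member of $R$.*

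*Proof:* This is trivial if $R$ is empty. For the simplex problem, apply Lemma 2.1 with $D=d$. For the cover problem, map the constraint $\langle a,z\rangle>b$ to $(a,-b)$ and the point $z$ to $(z,1)$. Then apply the lemma with $D=d+1$, noting that $\lceil(d+1)/2\rceil=\lfloor d/2\rfloor+1$. ■

### 2.3 Certifying that no conflict is cheap

The $(d+1)$-approximation of [HL08] bounds the optimum from below by its heaviest member. Our certificates account for the two heaviest members.

Let $0<\varepsilon\le1/2$ and $m=\lceil1/\varepsilon\rceil$.

**Definition 2.3** A **certificate** consists of a unit $u\in(0,\infty]$ and nonempty sets $W_1,\dots,W_m\subset\mathbb R^d$, each with at most $c$ points. A constraint $h$ **violates** it if, for some $j\in\{1,\dots,m\}$,

- (a) $w(h)<ju$ and $W_j\not\subseteq h$, or
- (b) $w(h)<(2m-j)u$ and $W_j\cap h=\emptyset$.

**Lemma 2.4** *Given a certificate with unit $u$, every conflict $Q$ with $w(Q)<(2m-1)u$ contains a violator.*

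*Proof:* If $u=\infty$, some member of $Q$ misses a point of $W_1$, and (a) applies to it.

Otherwise, let $w_1\ge w_2$ be the weights of the two heaviest members of $Q$, and put $j=\lfloor w_2/u\rfloor+1$. Since $2w_2<(2m-1)u$, we have $j\le m$. Moreover,
$$w_2<ju\qquad\text{and}\qquad w_1<(2m-1)u-w_2\le(2m-j)u.$$
Suppose $Q$ has no violator. By (b), its heaviest member contains a point of $W_j$. By (a), each other member contains all of $W_j$. So the members of $Q$ have a common point, a contradiction. ■

**Lemma 2.5** *Let $N$ be a set of at most $s$ constraints with $\lambda=\mathrm{opt}(N)\in(0,\infty]$. There is a certificate with unit $u=\lambda/(2m\rho)$ that no member of $N$ violates. It can be computed in $m\,s^{O(1)}$ time and $O(s+m)$ space.*

*Proof:* Fix $j\le m$, and let
$$B_j=\{h\in N:w(h)<ju\},\qquad R_j=\{h\in N:w(h)<(2m-j)u\}.$$
We claim that for every $T\subseteq R_j$ with $|T|\le t$, the members of $T\cup B_j$ have a common point. This is clear if $\lambda=\infty$. Otherwise, a failure would give a conflict $Q\subseteq T\cup B_j$ with $|Q|\le d+1$. At most $t$ members of $Q$ lie outside $B_j$, so by (1),
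$$w(Q)<(d+1)ju+t(2m-2j)u\le2\rho ju+\rho(2m-2j)u=\lambda.$$
This contradicts the definition of $\lambda$.

Let $x_T$ be a common point of $T\cup B_j$, and let $X$ be the set of all these points. Every member of $B_j$ contains $X$. By Corollary 2.2, some nonempty $W_j\subseteq X$ of size at most $c$ meets every member of $R_j$. Hence no member of $N$ satisfies (a) or (b) for this $j$.

To compute $x_T$, maximize $y$ subject to $y\le1$ and to $\langle a,z\rangle\ge b+y$ for each constraint $\langle a,z\rangle>b$ of $T\cup B_j$. This linear program takes $O(s)$ time [Meg84]. To find $W_j$, try all $c$-tuples of sets $T$, recomputing their points each time. There are $s^{O(1)}$ tuples. ■

**Lemma 2.6** *There is a constant $\kappa=\kappa(d)$ such that, for any set $F$ of $n\ge2$ constraints, at most $n^{\kappa m}$ subsets of $F$ arise as the set of violators of a certificate.*

*Proof:* The violators are determined by the sets $\{h\in F:w(h)<iu\}$ for $1\le i<2m$, together with the sets $\{h\in F:x\in h\}$ for the at most $cm$ points $x$ of the certificate. A set of the first kind has at most $n+1$ possible values. A set of the second kind has $O(n^d)$ possible values, at most one per face of the arrangement of bounding hyperplanes. ■

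## 3 An approximation in linear time

Let $F$ be the input set of $n\ge2$ constraints, and let $p\ge1$ be an integer parameter. Set
$$M=\max\{4^{d+1},\lceil n^{1/p}\rceil\},\qquad s=\lceil M(\kappa m\ln n+1)\rceil,\qquad J=2(d+1)p+1.$$
Besides its weight, each constraint $h$ has a multiplicity $\mu(h)$, initially $1$. A round of the algorithm has three steps.

1. Draw $s$ constraints independently, with probabilities proportional to $\mu$. Let $N$ be the resulting set.
2. Find a cheapest conflict in $N$ by trying all subsets of size at most $d+1$. If it has weight $0$, return it. Otherwise, including when $N$ has no conflict, compute the certificate of Lemma 2.5.
3. Let $V\subseteq F$ be the set of violators of this certificate. If $\mu(V)\le\mu(F)/M$, call the round **successful**, and multiply the multiplicity of every member of $V$ by $M$.

After $J$ successful rounds, the algorithm returns the cheapest conflict it has seen. If it has seen none, it reports that none exists.

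**Lemma 3.1** *Whatever happened earlier, a round returns a conflict of weight $0$ or is successful with probability at least $1/2$.*

*Proof:* A fixed set of multiplicity more than $\mu(F)/M$ is disjoint from $N$ with probability at most $e^{-s/M}$. By Lemma 2.6, with probability at least $1-n^{\kappa m}e^{-s/M}\ge1/2$, the sample meets every possible violator set of such multiplicity. The set $V$ is disjoint from $N$, so in this event $\mu(V)\le\mu(F)/M$. ■

**Lemma 3.2** *If $F$ contains a conflict, the algorithm returns one of weight at most $(1+\varepsilon)\rho\cdot\mathrm{opt}(F)$.*

*Proof:* Let $Q$ be an optimal conflict with at most $d+1$ members, and suppose the claim fails. Then every round has $\mathrm{opt}(N)>(1+\varepsilon)\rho\,w(Q)$. Since $2m/(2m-1)\le1+\varepsilon$, this gives
$$w(Q)<\frac{\mathrm{opt}(N)}{(1+\varepsilon)\rho}\le(2m-1)u.$$
By Lemma 2.4, $Q$ contains a violator in every round. So at the end, some member of $Q$ has multiplicity at least $M^{J/(d+1)}$.

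A successful round at most doubles $\mu(F)$. Using $2\le M^{1/(2d+2)}$ and $n\le M^p$, we get
$$M^{J/(d+1)}\le n2^J\le M^{p+J/(2d+2)}.$$
Thus $J\le2(d+1)p$, a contradiction. ■

The multiplicities need not be stored. We keep $\mu(F)$ and the certificates of the successful rounds, and recover $\mu(h)$ by counting the certificates that $h$ violates. For Step 1, we draw $s$ random integers from $\{1,\dots,\mu(F)\}$, sort them, and scan $F$ while keeping a running sum of multiplicities. A second scan computes $\mu(V)$, which determines the new value of $\mu(F)$. By Lemma 3.1, the expected number of rounds is at most $2J=O(p)$.

**Theorem 3.3** *Fix $d\ge2$, and let $0<\varepsilon\le1/2$. For both the cover problem and the simplex problem, a Las Vegas algorithm computes a $(1+\varepsilon)\rho$-approximation in expected time $O(n\log(1/\varepsilon)+\varepsilon^{-O(1)})$.*

*Proof:* Apart from the scans, a round takes $s^{O(1)}$ time, with an exponent depending only on $d$. If $p$ is a large enough constant, this is $O(\sqrt n\cdot m^{O(1)})=O(n+m^{O(1)})$.

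It remains to test a constraint $\langle a,z\rangle>b$ against a certificate in $O(\log m)$ time. The answer depends on two things. One is the position of its weight among $u,2u,\dots,(2m-1)u$, found by binary search. The other is the face containing $(a,b)$ in the arrangement of the $O(m)$ hyperplanes of $\mathbb R^{d+1}$ dual to the points of the certificate. This face can be located in $O(\log m)$ time after $m^{O(1)}$ preprocessing [DL76]. There are $m^{O(1)}$ combinations of a position and a face, and we tabulate the answer for each. A scan therefore takes $O(n\log m)$ time. ■

**Theorem 3.4** *Fix $d\ge2$, and let $1/n\le\varepsilon\le1/2$. Suppose that the input arrives as a stream, and that its numbers are integers of $O(\log n)$ bits. For any integer $1\le p\le\log n$, both problems can be $(1+\varepsilon)\rho$-approximated using $O(p)$ expected passes and $O(\varepsilon^{-1}n^{1/p}\log^2n)$ bits of space.*

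*Proof:* Test violations directly from Definition 2.3. Each round takes two passes. The sample, the workspace and the stored certificates occupy $O(s+pm)=O(\varepsilon^{-1}n^{1/p}\log n)$ numbers. The multiplicities are at most $n2^J$. By Cramer's rule, basic solutions of the linear programs in Lemma 2.5 are rational with $O(\log n)$ bits. So every stored number has $O(\log n)$ bits. ■

## 4 Lower bounds below the threshold

### 4.1 The construction

Given finite sets $A,B\subset\mathbb R$, we use the moment curve to build an instance $F(A,B)$ that has a cheap conflict exactly when $A$ and $B$ intersect.

For the simplex problem, let $\gamma(x)=(1,x,\dots,x^{d-1})$. The instance has the points $\gamma(a)$ for $a\in A$ and $-\gamma(b)$ for $b\in B$. The target is the origin.

For the cover problem, identify $z\in\mathbb R^d$ with the monic polynomial $f_z(x)=x^d+\langle z,\gamma(x)\rangle$. The constraints are $f_z(a)<0$ for $a\in A$ and $f_z(b)>0$ for $b\in B$.

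In both instances, an element of $A\cap B$ gives a conflict with two members.

**Lemma 4.1** *Suppose $A\cap B=\emptyset$. In the simplex instance, every conflict has at least $d+1$ members. In the cover instance, every conflict includes the constraints of $d+1$ numbers $x_0>x_1>\dots>x_d$, with $x_i\in A$ for even $i$ and $x_i\in B$ for odd $i$.*

*Proof:* By the Vandermonde determinant, any $d$ or fewer points of the simplex instance are linearly independent. Their convex hull therefore misses the origin.

Now take a set $S$ of constraints of the cover instance. List their numbers in decreasing order, each labelled $A$ or $B$, and put $+\infty$ in front with label $B$. Let $r$ be the number of label changes along the list. If $r\ge d+1$, the required sequence exists.

If $r\le d$, take a monic polynomial of degree $d$ with one root in each gap where the label changes, and with its other $d-r$ roots below all the listed numbers. It is negative at the numbers labelled $A$ and positive at those labelled $B$. Hence $S$ is not a conflict. ■

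**Lemma 4.2** *Fix $1\le\alpha<\rho$. For both problems, one can assign constant positive integer weights to the two sides of $F(A,B)$, and choose a constant $\theta$, so that*
$$A\cap B\ne\emptyset\ \Rightarrow\ \mathrm{opt}\le\theta,\qquad A\cap B=\emptyset\ \Rightarrow\ \mathrm{opt}>\alpha\theta.\tag{2}$$

*Proof:* For the simplex problem, use unit weights and $\theta=2$. In the disjoint case, $\mathrm{opt}\ge d+1=2\rho>\alpha\theta$.

For the cover problem, choose an integer $K$ with $\rho K>\alpha(K+1)$. Give weight $K$ to the constraints from $A$ and weight $1$ to those from $B$, and let $\theta=K+1$. In the disjoint case, Lemma 4.1 shows that every conflict has at least $\lfloor d/2\rfloor+1=\rho$ members from $A$. ■

Thus the weight of an $\alpha$-approximate solution reveals whether $A$ and $B$ are disjoint. The bounds below also hold under the promise that a solution exists: add a fixed conflict whose members each weigh more than $\alpha\theta$.

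### 4.2 Lower bound on the running time

We use Ben-Or's theorem [Ben83]: the set accepted by an algebraic computation tree of depth $T$ with $n$ real inputs has $2^{O(T+n)}$ connected components. A Las Vegas algorithm in this model is a distribution over trees that never give a wrong answer.

**Theorem 4.3** *Fix $d\ge2$. The following hold for Las Vegas algorithms in the algebraic computation tree model.*

1. *For every fixed $1\le\alpha<\rho$, computing an $\alpha$-approximation for either problem requires $\Omega(n\log n)$ expected time.*
2. *If $d$ is odd, computing a $(1+\varepsilon)\rho$-approximation for the cover problem requires $\Omega(n\log(1/\varepsilon))$ expected time for $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $d$.*

*Proof:* For an integer $k\le n$, let $A=\{1,\dots,k\}$. For $y$ in the cube $Z=[\frac12,k-\frac12]^n$, let $B=\{y_1,\dots,y_n\}$. The instance $F(A,B)$ has $O(n)$ constraints and is computed from $y$ in $O(n)$ steps. Repeated constraints do not affect the optimum. Let $E=\{\frac12,\frac32,\dots,k-\frac12\}^n$, and let $Y$ be the set of points of $Z$ with an integer coordinate.

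For the first part, take $k=n$ and the weights of Lemma 4.2. Then $\mathrm{opt}\le\theta$ on $Y$, and $\mathrm{opt}>\alpha\theta$ on $E$.

For the second part, take $k=\lfloor1/(4\varepsilon)\rfloor$, $\theta=k+1$ and $\alpha=(1+\varepsilon)\rho$. Give the constraint of $a\in A$ weight $a$, and the constraint of $b\in B$ weight $k+1-b$. Again $\mathrm{opt}\le\theta$ on $Y$. On $E$, the sequence of Lemma 4.1 splits into $(d+1)/2=\rho$ pairs $a>b$, each with $a-b\ge\frac12$. For $\varepsilon<1/4$ we have $\varepsilon(k+1)<\frac12$, and so $\mathrm{opt}\ge\rho(k+\frac32)>\alpha\theta$.

In either case, consider an $\alpha$-approximation algorithm with expected time at most $T$ on these instances. By Markov's inequality and averaging, we can fix its random choices so that it stops within $2T$ steps on at least half of $E$. Build a tree that accepts $y$ if and only if $y\in Z$, the algorithm stops within $2T$ steps, and the weight it returns exceeds $\alpha\theta$. This tree has depth $O(T+n)$. It accepts at least $k^n/2$ points of $E$ and no point of $Y$.

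A connected subset of $Z$ containing two points of $E$ must meet $Y$. The accepted set therefore has at least $k^n/2$ components, and Ben-Or's theorem gives $T+n=\Omega(n\log k)$. Once $k$ exceeds a suitable constant, this implies $T=\Omega(n\log k)$. ■

### 4.3 Lower bound for streams

Deciding whether two subsets of $\{1,\dots,n\}$, held by different players, are disjoint requires $\Omega(n)$ bits of communication, even with error probability $1/3$ [KS92].

**Theorem 4.4** *Fix $d\ge2$ and $1\le\alpha<\rho$. Suppose a streaming algorithm computes an $\alpha$-approximation for either problem with probability at least $2/3$, using $q$ passes and $S$ bits of space. Then $qS=\Omega(n)$, even when all input numbers are integers of $O(\log n)$ bits.*

*Proof:* Let the players hold $A,B\subseteq\{1,\dots,n\}$. Each builds their own side of $F(A,B)$, with the weights of Lemma 4.2. They run the algorithm on the concatenation of the two sides, sending the memory contents whenever control changes hands. This uses $O(qS)$ bits, and by (2) the result decides disjointness. ■

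## 5 Below the threshold in the plane

For $d=2$, we show that $O(n\log n)$ time suffices for every fixed ratio above $1$. So the first part of Theorem 4.3 is tight in the plane.

**Lemma 5.1** *The planar simplex problem can be solved exactly in $O(n\log n)$ time.*

*Proof:* Choose coordinates so that no input point lies on the vertical axis. Scaling a point by a positive factor does not change its constraint, so each point can be written as $\pm(1,x)$. A minimal conflict is either two points with equal $x$ and opposite signs, or three points with $x_1<x_2<x_3$ and alternating signs.

Sort the points by $x$. Linear scans then give, for each point, the cheapest points of the opposite sign with smaller, equal and larger $x$. These determine the optimum. ■

For covers, we follow [HL08] in dualizing and rounding the weights. The saving comes from treating the left and right members of a triple separately.

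**Lemma 5.2** *For $0<\varepsilon\le1$, the planar cover problem can be $(1+\varepsilon)$-approximated in $O((n/\varepsilon)\log n)$ time.*

*Proof:* Choose coordinates so that no bounding line is vertical. Represent a constraint $y>ax+b$ by a point $(a,b)$ in a set $L$, and a constraint $y<ax+b$ by a point $(a,b)$ in a set $U$.

A conflict of size two consists of $(a,b)\in L$ and $(a,b')\in U$ with $b'\le b$. The cheapest one is found by sorting and scanning.

A minimal conflict of size three has two members in one set, and a member of the other set whose first coordinate lies strictly between theirs. By symmetry, consider $q_1,q_2\in L$ lying to the left and right of $q\in U$, respectively. They form a conflict exactly when $q$ is on or below the segment $q_1q_2$, that is, when $\mathrm{slope}(q_1q)\le\mathrm{slope}(qq_2)$.

In $O(n\log n)$ time, compute a solution of weight $\beta\le3\,\mathrm{opt}$ [HL08, Lemma 4.2]. We are done if there is no solution or if $\beta=0$. Otherwise, let $u=\varepsilon\beta/6$. For $1\le i\le\lceil6/\varepsilon\rceil$, let $L_i$ be the points of $L$ of weight at most $iu$, and define
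$$\sigma_i(q)=\min_{q_1\in L_i\text{ left of }q}\mathrm{slope}(q_1q),\qquad \tau_i(q)=\max_{q_2\in L_i\text{ right of }q}\mathrm{slope}(qq_2),$$
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

For one value of $i$, all these numbers take $O(n\log n)$ time to compute. Sweep in each direction, keep the upper hull of the points of $L_i$ already passed on a stack, and find the tangent from $q$ by binary search.

For fixed $q$, the values $\sigma_i(q)$ are nonincreasing in $i$, and the values $\tau_j(q)$ are nondecreasing in $j$. A scan with two pointers therefore finds, in $O(1/\varepsilon)$ time, the least $i+j$ with $\sigma_i(q)\le\tau_j(q)$, if there is one. This gives a conflict of weight at most $w(q)+(i+j)u$.

Return the cheapest conflict found. Rounding up the two outer weights of an optimal triple adds at most $2u\le\varepsilon\,\mathrm{opt}$. ■

## 6 Convex constraints

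Now let the constraints be arbitrary nonempty compact convex sets in $\mathbb R^d$. We assume two constant time primitives. The first returns the lexicographically smallest common point of at most $d+1$ constraints, or reports that they have none. The second decides whether a constraint meets the convex hull of at most $d+1$ given points.

Corollary 2.2 fails in this setting, as shown by many pairwise crossing segments in the plane with no three concurrent. It becomes true if we pass to the convex hull of $W$. Let $t=\rho=\lfloor d/2\rfloor+1$.

**Lemma 6.1** *Let $R$ be a finite family of compact convex sets and $X$ a finite nonempty set of points. If any $t$ or fewer members of $R$ have a common point in $X$, then there is a nonempty $W\subseteq X$ with $|W|\le c$ whose convex hull meets every member of $R$.*

*Proof:* For each $h\in R$ and each nonempty $Y\subseteq X$ with $\mathrm{conv}(Y)\cap h=\emptyset$, choose an open halfspace that contains $h$ and misses $Y$. Any $t$ of these halfspaces have a common point in $X$. By Corollary 2.2, some nonempty $W\subseteq X$ of size at most $c$ meets them all. If $\mathrm{conv}(W)$ missed some $h\in R$, then $W$ would miss the halfspace chosen for $(h,W)$. ■

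**Theorem 6.2** *Fix $d\ge2$, and let $0<\varepsilon\le1/2$. Consider $n$ weighted nonempty compact convex sets in $\mathbb R^d$ with empty intersection, accessed through the above primitives. A Las Vegas algorithm finds a subfamily with empty intersection, of weight at most $(1+\varepsilon)(\lfloor d/2\rfloor+1)$ times the minimum, in expected time $O(n/\varepsilon+\varepsilon^{-O(1)})$.*

*Proof:* In condition (b) of Definition 2.3, replace $W_j$ by $\mathrm{conv}(W_j)$. By Carathéodory's theorem, a violation test takes $O(m)$ primitive operations. Lemma 2.4 still holds, since a convex set containing $W_j$ contains $\mathrm{conv}(W_j)$.

In Lemma 2.5, use Lemma 6.1 in place of Corollary 2.2. Let $x_T$ be the lexicographically smallest common point of $T\cup B_j$, or the origin if this family is empty. The points lexicographically smaller than a given point form a convex set. So, by Helly's theorem, the smallest common point of a nonempty family is already the smallest common point of at most $d$ of its members.

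It follows that $x_T$ can be computed in $s^{O(1)}$ time. It also follows that all certificate points used by the algorithm come from a set of $O(n^d)$ points determined by the input. The bound of Lemma 2.6 therefore holds for these certificates. The analysis of Section 3 now applies, with $O(nm)$ time per scan. ■
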